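# Stability diagrams of singularly perturbed linear hybrid systems: classification and failure of the singular limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the stability of a singularly perturbed linear system with switches and impulses can depend on the time-scale ratio $\varepsilon$, when each mode has stable slow and fast dynamics. The system is exponentially stable above one dwell-time threshold and exponentially unstable below another. We prove that these thresholds are ordered, bounded and semicontinuous functions of $\varepsilon$, and are otherwise arbitrary: every such pair is attained exactly, in a fixed dimension, by an impulsive system with real coefficients. Without impulses, and with quadratically stable slow and fast subsystems, the values of $\varepsilon$ giving exponential stability under arbitrary switching can form any open subset of $(0,1]$. For rational data, deciding whether this set contains all small $\varepsilon$ is $\Sigma^0_3$-complete. Finally, in the absence of a dwell-time, the maximal Lyapunov exponent need not converge as $\varepsilon\to0$. With impulses, it can follow any bounded uniformly continuous function of $\ln\varepsilon$ within any tolerance. Without impulses, exchanging slow and fast variables can make its lower limit negative and its upper limit infinite. A rational example is solved in closed form.

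## I. Introduction

Singular perturbation theory studies a system with two time-scales through simpler systems from which the small parameter $\varepsilon$ has been removed [2]. For a linear time-invariant system, stability of the slow and fast subsystems implies stability for small $\varepsilon$. Even in degenerate cases, the Routh–Hurwitz criterion shows that stability changes only finitely often as $\varepsilon$ varies.

Discrete events complicate this picture, since fast switching can destabilize a system whose two subsystems are stable [3]. Motivated by the steering of rolling mills, Ben Rejeb, Morărescu, Girard and Daafouz [1] introduced a class with switches and impulses in which a variable may be slow in one mode and fast in another. They bounded the minimum dwell-time by a constant coming from the reduced order model, plus a correction of order $\varepsilon$ or $\varepsilon\ln(1/\varepsilon)$.

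For systems without impulses and with a fixed, exponentially stable fast subsystem, Chitour et al. [4] bounded the lower and upper limits of the maximal Lyapunov exponent by means of auxiliary systems. Haidar et al. [5] treated the class of [1]. They proved that the exponent converges to that of the reduced order model for each fixed positive dwell-time. Without dwell-time they obtained bounds, the upper one under a decay hypothesis on the transient dynamics that is not imposed here.

Three questions remain. Which functions of $\varepsilon$ can the minimum dwell-time be? Can better auxiliary systems decide stability for all small $\varepsilon$? Does the exponent have a limit when no dwell-time is imposed? We answer them under the standing assumption of [1]. The contributions are:

- a complete classification of the regions of exponential stability and instability in the $(\varepsilon,\text{dwell-time})$ plane, for systems with impulses and real coefficients (Theorem 5);
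- the realization of every open set of values of $\varepsilon$ as the stability set of a system without impulses, and a proof that stability for all small $\varepsilon$ cannot be reduced algorithmically to exponential stability or boundedness tests on single time-scale systems (Theorem 6 and Corollary 7);
- systems whose exponent without dwell-time has no limit, obtained either with impulses or by exchanging slow and fast variables (Theorems 9 and 10).

The closest negative results concern a single time-scale. Kozyakin [6] gave an algebraic curve of matrix pairs along which stability alternates infinitely often, with rates tending to zero. Uniform boundedness is undecidable in discrete time [7] and in continuous time [8]. These works do not describe the possible stability sets, and the problem in Corollary 7 remains undecidable with an oracle for theirs.

Several tools are borrowed. Making every orbit of a machine perform long computations is Hooper's idea [9], used for piecewise affine systems in [10] and for effectively closed sets in [11]. We need a version with real parameters, which we prove directly. It uses Bennett's history tape [12] and a recursive schedule reminiscent of [13]. Section V uses a transposed and damped form of the simulation of jumps by flows in [8].

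Section II states the problem and Section III collects preliminary results. Section IV presents the main results. Section V treats mode-dependent slow and fast variables, and Section VI solves an example. The longer proofs are in the Appendix.

## Notation

We write $\mathbb N=\{0,1,\dots\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. For a compact set of matrices $\mathcal M$, the joint spectral radius is
$$\varrho(\mathcal M)=\lim_{k\to\infty}\ \max_{M_l\in\mathcal M}\|M_k\cdots M_1\|^{1/k}.$$
For a single matrix it is the spectral radius. It is continuous for the Hausdorff distance [15], and it exceeds $1$ if and only if some finite product has spectral radius larger than $1$ [14].

A subset of $\mathbb R^m$ is *effectively open* if it is the union of a computable sequence of rational open boxes, possibly empty. A property is $\Sigma_2^0$ (resp. $\Sigma^0_3$) if it is given by a decidable relation preceded by integer quantifiers $\exists\forall$ (resp. $\exists\forall\exists$).

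## II. Problem formulation

Following [1], we consider
$$\mathbf D^{\sigma_k}\dot{\mathbf X}(t)=\mathbf A^{\sigma_k}\mathbf X(t),\quad t\in[t_k,t_{k+1}),\qquad \mathbf X(t_k)=\mathbf J^{\nu_k}\mathbf X(t_k^-),\quad k\ge1. \tag{1}$$
The indices $\sigma_k,\nu_k$ range over finite sets, and $0=t_0<t_1<\cdots$ is unbounded. The real matrices $\mathbf A^i,\mathbf J^j$ do not depend on $\varepsilon$. Each $\mathbf D^i$ is diagonal, with entries $1$ for the slow variables of mode $i$ and $\varepsilon$ for its fast variables. A signal $(t_k,\sigma_k,\nu_k)_k$ has dwell-time $\tau\ge0$ if $t_{k+1}-t_k\ge\tau$ for all $k$. The system is *without impulses* if its only jump matrix is the identity.

### A. Reduced order model

Listing the slow variables $x$ before the fast variables $z$ splits the flow and jump matrices into blocks $A^i_{11},\dots,A^i_{22}$ and $J_{11},\dots,J_{22}$. The reduced order model has flows and jumps
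$$\dot x=A_0^ix,\quad A_0^i=A_{11}^i-A_{12}^i(A_{22}^i)^{-1}A_{21}^i,\qquad x^+=\big(J_{11}-J_{12}(A_{22}^i)^{-1}A_{21}^i\big)x .$$

**Assumption 1.** For every $i$, the matrices $A_0^i$ and $A_{22}^i$ are Hurwitz, and $(\mathbf D^i)^{-1}\mathbf A^i$ is Hurwitz for all $\varepsilon\in(0,1]$.

The first part is the standing assumption of [1]. It implies the second on some interval $(0,\varepsilon_0]$, so the second part only normalizes $\varepsilon$.

### B. Stability diagram

Let $\Phi(t)$ be the transition matrix of (1). The maximal Lyapunov exponent $\lambda(\varepsilon,\tau)$ is the infimum of the numbers $\alpha$ for which $e^{-\alpha t}\|\Phi(t)\|$ is bounded over all $t\ge0$ and all signals with dwell-time $\tau$. The system is *exponentially stable* if $\lambda<0$ and *exponentially unstable* if $\lambda>0$. Its *stability diagram* is the pair of functions
$$\tau_s(\varepsilon)=\inf\{\tau>0:\lambda(\varepsilon,\tau)<0\},\qquad \tau_u(\varepsilon)=\sup\big(\{0\}\cup\{\tau>0:\lambda(\varepsilon,\tau)>0\}\big).$$
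Thus $\tau_s$ is the minimum dwell-time. Our goal is to describe how $\tau_s$, $\tau_u$ and $\lambda(\cdot,0)$ can depend on $\varepsilon$.

## III. Preliminaries

For $\tau>0$, let $\mathcal M(\varepsilon,\tau)$ consist of $0$ and of all matrices $\mathbf J^j e^{t(\mathbf D^i)^{-1}\mathbf A^i}$ with $t\ge\tau$. The following results are proved in the Appendix.

**Proposition 1.** *Under Assumption 1, for $\varepsilon\in(0,1]$ and $\tau>0$, the exponent $\lambda(\varepsilon,\tau)$ has the sign of $\varrho(\mathcal M(\varepsilon,\tau))-1$. It is negative exactly when $\tau>\tau_s(\varepsilon)$ and positive exactly when $\tau<\tau_u(\varepsilon)$. Moreover $0\le\tau_u\le\tau_s$, the function $\tau_u$ is lower semicontinuous, and $\tau_s$ is bounded and upper semicontinuous.*

The next fact is classical. It stores an open set in one real number.

**Proposition 2.** *For each $m$ there is an effectively open $\Omega\subset\mathbb R^{m+1}$ such that every open subset of $\mathbb R^m$ equals $\{p:(p,\theta)\in\Omega\}$ for some $\theta\in[0,1]$.*

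An *orbit* of a polynomial $Q(s,s')$ on $\mathbb R^d\times\mathbb R^d$ is an infinite sequence $(s^k)_{k\in\mathbb N}$ with $Q(s^k,s^{k+1})=0$ for all $k$.

**Proposition 3.** *Let $\Omega\subset\mathbb R^m$ be effectively open. There exist $d\ge m$ and a nonnegative polynomial $Q$ on $\mathbb R^d\times\mathbb R^d$, with rational coefficients, such that:*

1. *every orbit lies in $[0,1]^d$, and its first $m$ coordinates form a constant vector, called its label;*
2. *a point $p\in[0,1]^m$ is the label of an orbit if and only if $p\notin\Omega$.*

## IV. Stability analysis

We first show that one diagonal flow can evaluate matrix polynomials in the exponentials of successive inter-event times. Let $L\ge2$ and $u=(u_1,\dots,u_L)$. Consider the *slow* and *fast* monomials
$$u_1^{e_1}\cdots u_{L-1}^{e_{L-1}}u_L^{e_L},\qquad u_1^{e_1}\cdots u_{L-1}^{e_{L-1}}v^{e_L},\qquad e_1,\dots,e_L\ge1 .$$
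A polynomial in $(u,v)$ is *admissible* if it is a linear combination of these.

**Lemma 4.** *Let $W_j(u,v)$ be finitely many square matrices of the same size with admissible entries. There is a system (1) with one diagonal mode, satisfying Assumption 1, such that for all $\varepsilon\in(0,1]$ and $\tau>0$,*
$$\varrho(\mathcal M(\varepsilon,\tau))^L=\varrho\big(\{W_j(u,u_L^{1/\varepsilon}) : j\text{ arbitrary},\ u\in[0,e^{-\tau}]^L\}\big).$$
*The coefficients of the fast monomials enter only the blocks $J_{12}$.*

*Proof.* Write $W_j=\sum_\chi W_{j,\chi}\,\chi$, a sum over monomials. For each $\chi$, with exponents $e_l$, introduce vectors $X_{\chi,1},\dots,X_{\chi,L}$. They obey $\dot X_{\chi,l}=-e_lX_{\chi,l}$, except that $\varepsilon\dot X_{\chi,L}=-e_LX_{\chi,L}$ when $\chi$ is fast. Jump $j$ is
$$X_{\chi,l+1}^+=X_{\chi,l}\quad(l<L),\qquad X^+_{\chi,1}=\sum_{\chi'}W_{j,\chi'}X_{\chi',L}.$$
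After event $k\ge1$, all the $X_{\chi,1}$ have a common value $Y_k$, and
$$Y_{k+L}=W_{\nu_{k+L}}(u,u_L^{1/\varepsilon})\,Y_k,\qquad u_l=e^{-(t_{k+l}-t_{k+l-1})}.$$
For $k\ge L$, the norm of the state after event $k$ is at least $\|Y_k\|$ and at most a constant times $\max_{0\le l<L}\|Y_{k-l}\|$. The formula follows. ∎

We now distinguish three cases according to the events allowed.

### A. Case 1: positive dwell-time

**Theorem 5.** *A pair of functions $f_s,f_u:(0,1]\to[0,\infty)$ is the stability diagram of a system (1) satisfying Assumption 1 if and only if $f_u\le f_s$, $f_u$ is lower semicontinuous, and $f_s$ is bounded and upper semicontinuous.*

*The system can be taken with one diagonal mode, and with a dimension and a number of jump matrices that do not depend on the pair. Among pairs with $f_s\le1/2$, only the blocks $J_{12}$ need depend on the pair. All these diagrams then share the same reduced order model and the same fast flow.*

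In particular, for every bounded continuous $f\ge0$, some system is exponentially stable for $\tau>f(\varepsilon)$ and exponentially unstable for $0<\tau<f(\varepsilon)$. The choice $f(\varepsilon)=2+\sin(1/\varepsilon)$ gives a minimum dwell-time with no limit. Other choices converge as slowly as desired. The two-term structure of the upper bound in [1] therefore does not carry over to the minimum dwell-time itself.

**Remark 1.** This agrees with the convergence of $\lambda(\varepsilon,\tau)$ for fixed $\tau>0$ [5, Corollary 1]. Applying that result to $f_u=0$, $f_s=1/2$ shows that the common reduced order model has exponent zero for $0<\tau\le1/2$. Theorem 5 prescribes the sign of an exponent that tends to zero. Oscillations that do not vanish appear in Case 3.

### B. Case 2: arbitrary switching without impulses

**Theorem 6.** *Let $U$ be relatively open in $(0,1]$. There is a system without impulses, with mode-independent $\mathbf D^i$ and satisfying Assumption 1, such that:*

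1. *the matrices $A_0^i$ have a common strict quadratic Lyapunov function, and so do the matrices $A_{22}^i$;*
2. *for $\varepsilon\in U$, the system is exponentially stable under arbitrary switching;*
3. *for $\varepsilon\in(0,1]\setminus U$, all solutions are bounded, but some solution does not tend to zero.*

*The dimension and the number of modes do not depend on $U$.*

**Corollary 7.** *For systems with rational matrices and without impulses, the property "$\lambda(\varepsilon,0)<0$ for all sufficiently small $\varepsilon$" is $\Sigma_3^0$-complete. It remains $\Sigma^0_3$-hard in a fixed dimension, with mode-independent $\mathbf D^i$, under Assumption 1 and item 1 of Theorem 6.*

*Consequently, no algorithm decides this property, even with an oracle for exponential stability and uniform boundedness of single time-scale linear hybrid systems given by computable sequences of matrices and a rational dwell-time.*

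The corollary concerns stability for each small $\varepsilon$, as in [1]. It makes no claim about the stronger notion of [4], in which the decay rate is uniform in $\varepsilon$.

### C. Case 3: arbitrary impulses

We introduce a family whose exponent can be computed exactly. Let $x,z_1,\dots,z_4\in\mathbb R^2$, let $\mu,\gamma>0$, and put $E=\begin{pmatrix}0&1\\0&0\end{pmatrix}$. The only mode is
$$\dot x=-\mu x+2\gamma E^\top z_1,\qquad \varepsilon\dot z_l=-z_l,\quad l=1,\dots,4. \tag{2}$$
Fix an integer $b\ge6$ and finitely many triples $a_j\in(0,1]$, $h_j\in(0,1/4]$, $\omega^j\in\{0,1,2\}^{\mathbb N}$. Set $\theta_{j,k}=\sum_{l\ge0}\omega^j_{k+l}b^{-l}$. Every jump preserves $c=x-2Ez_1+z_4$, which determines $x^+$ from $z^+$. There is one *reset* for each $j$ and one *digit jump* for each $q\in\{0,1,2\}$, given respectively by
$$\begin{aligned}z^+&=a_j\big(h_jc,\ h_j^2c,\ \theta_{j,0}h_j^2c,\ \theta_{j,0}^2h_j^2c\big),\\ z^+&=\big(z_1/b,\ z_2/b^2,\ (z_3-qz_2)/b,\ z_4-2qz_3+q^2z_2\big).\end{aligned}\tag{3}$$
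Assumption 1 holds, with $A_0=-\mu I$ and $A_{22}=-I$.

**Lemma 8.** *Let $\varepsilon\le1/(\mu+\gamma)$, $\eta=\sqrt{\gamma\varepsilon/(1-\mu\varepsilon)}$ and $s_{j,k}=h_jb^{-k}/\eta$. Then system (2)–(3) has*
$$\lambda(\varepsilon,0)=-\mu+\gamma\sup_{j,\ k\in\mathbb N}a_j\big(2s_{j,k}-\theta_{j,k}^2s_{j,k}^2\big), \tag{4}$$
*and $e^{-\lambda(\varepsilon,0)t}\|\Phi(t)\|$ is bounded over all times and signals.*

*Proof.* Multiply the state by $e^{\mu t}$ and put $\tilde\varepsilon=\varepsilon/(1-\mu\varepsilon)=\eta^2/\gamma$. The flow becomes
$$\tilde\varepsilon\dot c=2(E+\eta^2E^\top)z_1-z_4,\qquad \tilde\varepsilon\dot z=-z .$$
The matrix $E+\eta^2E^\top$ has eigenvalues $\pm\eta$. Diagonalizing it splits the flow and the jumps into two copies with scalar $c,z_l$.

Products of digit jumps act boundedly on $z$: the variables $z_1,z_2,z_3$ decay geometrically, and the increments of $z_4$ are summable. Before the first reset we thus have $\|z(t)\|\le Ce^{-t/\tilde\varepsilon}\|z(0)\|$, so the state is uniformly bounded.

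After reset $j$ and digits $q_0,\dots,q_{k-1}$, we have $z=a_jm\,(h,h^2,hr,r^2)$, where
$$h=h_jb^{-k},\qquad r=h_j\Big(\theta_{j,0}-\sum_{l<k}q_lb^{-l}\Big).$$
Here $m=c$ at each reset, and
$$\tilde\varepsilon\dot m=-m,\qquad \tilde\varepsilon\dot c=pm,\qquad p=a_j(\pm2\eta h-r^2).$$
Since $\eta\le1$ and $|r|\le\frac{12}{5}h_j$, we have $p\ge-1$. Also $r/h\in\theta_{j,k}+b\mathbb Z$ and $0\le\theta_{j,k}\le b/2$. Hence
$$p\le p_{j,k}:=a_j(2\eta h-\theta_{j,k}^2h^2),$$
with equality for the sign $+$ and the digits $q_l=\omega^j_l$.

By linearity, assume $c\ge0$ at the first reset. The inequalities $0\le m\le c$ persist, because $\tilde\varepsilon(\dot c-\dot m)=(1+p)m\ge0$. Thus $\tilde\varepsilon\dot c\le(\sup p_{j,k})\,c$, the supremum being positive. This gives the upper bound in (4) and the last assertion.

Conversely, let $\Psi$ be the product of reset $j$, the digit jumps $\omega^j_0,\dots,\omega^j_{k-1}$, and the flow (2) for a time $T$. It has the eigenvalue
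$$e^{-\mu T}\big(1+p_{j,k}(1-e^{-T/\tilde\varepsilon})\big). \tag{5}$$
Separating the jumps by vanishing intervals and repeating periodically gives $e^{\lambda(\varepsilon,0)T}\ge\varrho(\Psi)$. Letting $T\to0$ gives the lower bound. ∎

**Theorem 9.** *Let $\phi:(0,1]\to\mathbb R$ be bounded and uniformly continuous as a function of $\ln\varepsilon$, and let $\beta>0$. There is a system (2)–(3), hence of dimension ten, such that*
$$\phi(\varepsilon)-\beta\le\lambda(\varepsilon,0)\le\phi(\varepsilon)\quad\text{for all sufficiently small }\varepsilon .$$
*Its reduced order model has a quadratic Lyapunov function that decreases exponentially along the flow and does not increase at jumps.*

Table I summarizes these results and the one in the next section.

**Table I. Behaviours attained under Assumption 1.**

| Result | Impulses | Slow/fast partition | Dwell-time | Behaviour in $\varepsilon$ |
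|---|---|---|---|---|
| Theorem 5 | yes | fixed | positive | every diagram allowed by Proposition 1 |
| Theorem 6 | no | fixed | none | every open stability set |
| Theorem 9 | yes | fixed | none | exponent close to any bounded uniformly continuous function of $\ln\varepsilon$ |
| Theorem 10 | no | mode-dependent | none | negative lower limit and infinite upper limit of the exponent |

## V. Extension to mode-dependent slow and fast variables

The exchange of slow and fast variables introduced in [1] can take the place of the impulses. Consider two copies $X,Y\in\mathbb R^{10}$ of the state of (2)–(3). In one mode, both follow (2). For each jump matrix $\mathbf J^j$ we add the first mode below, and we also add the second:
$$\begin{cases}\varepsilon\dot X=-X+\mathbf J^jY\\ \ \ \dot Y=-Y\end{cases}\qquad\qquad\begin{cases}\ \ \dot X=-X\\ \varepsilon\dot Y=-Y+X.\end{cases}\tag{6}$$
The state is continuous at all switches, and Assumption 1 holds.

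**Theorem 10.** *For suitable real parameters, this construction gives a system without impulses, of dimension twenty and with six modes, such that*
$$\liminf_{\varepsilon\to0}\lambda(\varepsilon,0)\le-\tfrac16,\qquad \limsup_{\varepsilon\to0}\lambda(\varepsilon,0)=+\infty .$$

## VI. Illustration on a system with rational coefficients

In (2)–(3), take $\mu=3$, $\gamma=144/25$, $b=6$, and one reset with $a=1$, $h=1/4$, $\omega\equiv1$. Then $\theta_k=6/5$ for all $k$, and the reset is $z^+=(c/4,\ c/16,\ 3c/40,\ 9c/100)$. With $y=\sqrt{1/\varepsilon-3}$, formula (4) gives, for $\varepsilon\le1/9$,
$$\lambda(\varepsilon,0)=1-4\min_{k\in\mathbb N}\Big(\frac{3y}{20\cdot6^{k}}-1\Big)^2 .$$
For every $k$, the system is exponentially unstable when $10/3<6^{-k}y<10$, and the exponent reaches $1$ there. It is exponentially stable when $10<6^{-k}y<20$, and the exponent reaches $-51/49$ there. Stability therefore alternates infinitely often, with rates that do not vanish.

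The reduced order model is $\dot x=-3x$, with jump matrices $I$ and $0.91I+0.5E$. It has a common quadratic Lyapunov function. By [1, Section IV-B], a dwell-time of order $\varepsilon\ln(1/\varepsilon)$ removes the instability.

## VII. Conclusion

When impulses are allowed, order, boundedness and semicontinuity are the only constraints on the stability diagram of a singularly perturbed linear hybrid system with stable modes. Without a dwell-time, the maximal Lyapunov exponent may have no singular limit. Stability for all small $\varepsilon$ also cannot be decided by testing computable single time-scale systems for exponential stability or boundedness.

The systems constructed here are special, and we make no claim about generic ones. We have not estimated the dimensions in Theorems 5 and 6, nor classified the diagrams of systems without impulses.

## Appendix

### Proof of Proposition 1

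There are $C_1,c>0$ such that $\|e^{t(\mathbf D^i)^{-1}\mathbf A^i}\|\le C_1e^{-ct}$ for all $i$, $t\ge0$ and $\varepsilon\in(0,1]$. Near $\varepsilon=0$ this follows from the classical block diagonalization [2], and elsewhere from compactness. Hence $\mathcal M(\varepsilon,\tau)$ is compact and depends continuously on $(\varepsilon,\tau)$. Its elements have norm at most $1/2$ once $\tau$ exceeds a constant independent of $\varepsilon$.

Let $\Psi$ be a product of $k$ factors with total duration $t\ge k\tau$, so that $\|\Psi\|\le C_2^ke^{-ct}$. If $\varrho<1$, then also $\|\Psi\|\le C_3q^k$ with $q<1\le C_3$. Choosing $\alpha\in(0,1)$ with $C_2^\alpha q^{1-\alpha}\le1$ gives $\|\Psi\|\le C_3e^{-\alpha ct}$, whence $\lambda<0$. Conversely, $\lambda<0$ and $t\ge k\tau$ give $\varrho<1$.

If $\varrho\le1$, then $k\le t/\tau$ gives $\lambda\le0$. If $\varrho>1$, repeating a product of spectral radius larger than $1$ gives $\lambda>0$.

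By continuity of $\varrho$, the sets $\{\lambda<0\}$ and $\{\lambda>0\}$ are open in $(0,1]\times(0,\infty)$. Since $\lambda$ is nonincreasing in $\tau$, the remaining assertions follow. ∎

### Proof of Proposition 2

Enumerate all rational open boxes $B_1,B_2,\dots$ of $\mathbb R^m$. Let $O_n$ be a finite union of rational open intervals, computable from $n$, that meets the middle-third Cantor set exactly in the points whose $n$-th digit is $2$. Put $\Omega=\bigcup_nB_n\times O_n$. An open set $U$ is the section at $\theta=\sum_{B_n\subset U}2\cdot3^{-n}$. ∎

### Proof of Proposition 3

We build a machine that detects $p\in\Omega$. We then drive it so that every infinite run contains arbitrarily long computations from a fresh start.

*Step 1: the machine.* Write $\Omega\cap(-1,2)^m=\bigcup_nB_n$ for a computable sequence of boxes. Represent a stack over $\{0,\dots,q-1\}$ by a number $r\in[0,1]$. Pushing $a$ is the map $r\mapsto(2a+r)/(2q)$, and popping is its inverse. These maps have disjoint closed images, which identify the top symbol. A deterministic finite control with two stacks can execute any algorithm.

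Add registers $r_i^\pm\in[0,1]$, $1\le i\le m$, with the operations $r\mapsto r/2$ and $r\mapsto(r+1)/2$. Finitely many of these place a register in any prescribed dyadic interval, whatever its previous content. Add also a test instruction, which can be executed only if
$$p\notin\prod_{i}(3r_i^--1,\ 3r_i^+-1).$$
The machine runs through all pairs $(n,l)$ with $l\ge1$. For each nonempty $B_n$, it sets the registers so that the tested box lies in $B_n$, with endpoints within $1/l$ of those of $B_n$, and it executes the test.

For each control state there is also a *start* instruction. It pushes a bottom marker on both stacks and enters the initial control state. The other instructions, called *ordinary*, never pop a marker. Whatever the contents before a start, the following holds.

(∗) If $p\notin\Omega$, a start can be followed by infinitely many ordinary instructions. If $p\in\Omega\cap[0,1]^m$, there is $n$, depending only on $p$, such that a start cannot be followed by $n$ ordinary instructions.

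Each instruction, specified together with its source control state and the symbols it reads, is an injective map. Add a history stack whose symbols are the instructions, and define three moves:

- $\mathsf S$ executes a start and pushes its name on the history;
- $\mathsf C$ does the same with an ordinary instruction;
- $\mathsf U$ is the inverse of the relation $\mathsf S\cup\mathsf C$.

The top of the history identifies the instruction, so $\mathsf U$ is single-valued. Adjacent pairs $\mathsf{SU}$ and $\mathsf{CU}$ can therefore be deleted from any execution. We call this *reduction*.

*Step 2: the schedule.* Put $\kappa=\sqrt2-1$ and $c=1/\sqrt2$, so that $2c=1+\kappa$ and $\kappa(c+1)=c$. The schedule has state $(y,j)\in[-c,c]\times\mathbb Z/4\mathbb Z$. Each step increments $j$ and either reads the letter $\mathsf a$, with $y^+=y-\kappa$, or reads $\mathsf b$, with $y^+=y+1$. The new value must lie in $[-c,c]$. On $\mathsf b$ the machine is idle. On $\mathsf a$ it performs $\mathsf S$ if $j=0$, $\mathsf C$ if $j=2$, and $\mathsf U$ if $j$ is odd, where $j$ is taken before the increment.

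Define words by $w_0=\mathsf b$, $w_1=\mathsf a$ and $w_{n+1}=w_nw_{n-1}w_n$. Then $w_{n+1}=\varsigma(w_n)$ for the substitution $\varsigma(\mathsf a)=\mathsf{aba}$, $\varsigma(\mathsf b)=\mathsf a$. Let $\varphi(v)$ be the displacement of $y$ along a word $v$. Since $\kappa^2=1-2\kappa$, we have $\varphi\circ\varsigma=-\kappa\varphi$.

Every prefix of $w_{n+1}$ therefore has displacement $-\kappa\varphi(v)$ or $-\kappa\varphi(v)\pm\kappa$, for some prefix $v$ of $w_n$. By induction, all prefixes of $w_n$, $n\ge1$, have displacement in $(-c,c)$. Thus $w_n$ can be read from any $y$ near $0$. It is also forced, because the other letter would lead to a point at distance $2c$ from an interior point.

Modulo $2c$, four steps add $4$ to $y$, and $4/(2c)$ is irrational. Hence *every infinite run reads each $w_n$, $n\ge1$, starting at $j=0$.*

Give height $+1$ to $\mathsf S$ and $\mathsf C$, and height $-1$ to $\mathsf U$. All the $w_n$ have odd length, and changing the parity of the starting $j$ reverses all heights. The recursion then shows that $w_n$, read from an even $j$, has total height $n$, and that for $n\ge1$ its nonempty prefixes have heights in $[1,n]$. Consequently $v_n=w_nw_{n-1}$, read from an even $j$, reduces to its first move.

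The lengths satisfy $|v_1|=2$, $|v_2|=4$ and $|v_{n+1}|=2|v_n|+|v_{n-1}|$. So $|v_n|\equiv2 \pmod 4$ for odd $n$, and $|v_n|\equiv0\pmod 4$ for even $n$. Moreover $w_{k+1}=v_kw_k$, and $w_l$ is a prefix of $w_k$ for $1\le l\le k$. Hence $w_{2n+2}$ has the prefix
$$v_{2n+1}\,v_{2n}\,v_{2n-2}\cdots v_2 .$$
Read from $j=0$, this prefix reduces to $\mathsf S\mathsf C^n$. By (∗), there is no infinite run when $p\in\Omega$.

If $p\notin\Omega$, read $\lim w_n$ from $(y,j)=(0,0)$. Every nonempty prefix reduces to a word in $\mathsf S,\mathsf C$ beginning with $\mathsf S$. By (∗), this gives an infinite run.

*Step 3: the polynomial.* Include $p$ in the state as a constant, and rescale the control state, $y$ and $j$ into $[0,1]$. The transition relation is a finite union of polytopes in a unit cube. Each is given by inequalities $\ell_i\ge0$ with coefficients in $\mathbb Q[\kappa]$, scaled so that $\ell_i\le1$ on the cube.

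Replace $\kappa$ by a new coordinate, and add slack coordinates $y_i$ to the state. For each polytope form $\sum_i(\ell_i-y_i')^2$, using the slacks of $s'$, and multiply these sums. Add $(\kappa^2+2\kappa-1)^2$. Finally, give each coordinate $x$ a partner $\tilde x$ and add
$$\big((2x-1)^2+(2\tilde x-1)^2-1\big)^2$$
for both $s$ and $s'$. These last terms confine the zeros to the unit cube, and force $\kappa=\sqrt2-1$. The orbits of the resulting polynomial $Q$ project exactly onto the infinite runs. ∎

### Proof of Theorem 5

Necessity is Proposition 1. For sufficiency, a rescaling of time reduces us to $f_s\le1/2$.

Take $\Omega\subset\mathbb R^3$ from Proposition 2, and $d,Q$ from Proposition 3. By semicontinuity, there are $\theta_s,\theta_u\in[0,1]$ such that, for all $t>0$ and $\varepsilon\in(0,1]$,
$$\begin{aligned}(e^{-t},2^{-1/\varepsilon},\theta_s)\in\Omega&\iff t>f_s(\varepsilon),\\ (e^{-t},2^{-1/\varepsilon},\theta_u)\in\Omega&\iff t<f_u(\varepsilon).\end{aligned}\tag{7}$$
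Put $L=d+2$, $\Pi=u_1\cdots u_{L-1}$ and $R=2\cdot4^d$, and define
$$g(u)=R\,\Pi u_L\Big(\frac{R(1-\Pi u_L)}{R-1}\Big)^{R-1}.$$
This polynomial is admissible. On $[0,1]^L$ it takes values in $[0,1]$, and it equals $1$ exactly when $\Pi u_L=1/R$.

Below, $u$ ranges over $[0,e^{-\tau}]^L$ and $v=u_L^{1/\varepsilon}$. When $\tau\le1/2$, call $u$ *calibrated* if
$$u_1=e^{-\tau},\qquad u_2,\dots,u_d\in[\tfrac14,\tfrac12],\qquad \Pi=4^{-d},\qquad u_L=\tfrac12 .$$
Every choice of $u_2,\dots,u_d$ extends to a calibrated point, since $u_{d+1}=4^{-d}/(u_1\cdots u_d)\le\frac12<e^{-\tau}$. At such a point $g=1$ and $v=2^{-1/\varepsilon}$.

*Step 1: the stability threshold.* Let $s(u)=(u_1,4u_2-1,\dots,4u_d-1)$, and set
$$H=Q(s(\bar u),s(u))+(\Pi-4^{-d})^2+(s_2(u)-v)^2+(s_3(u)-\theta_s)^2,$$
$$w(\bar u,u,v)=g(u)-\delta\,\Pi\,v\,H .$$
Choose $\delta>0$ so that $\delta H\le1/2$ whenever all arguments, including $\theta_s$, lie in $[0,1]$. Then $-1/2\le w\le1$, and $w=1$ if and only if $g=1$ and $H=0$.

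Write $w=\beta(u,v)^\top\alpha(\bar u)$, where $\alpha$ is a vector of monomials in $\bar u_1,\dots,\bar u_d$ that includes $1$. Since $H$ does not involve $u_L$, the matrix $M(u,v)=\alpha(u)\beta(u,v)^\top$ has admissible entries. It satisfies
$$M(u,v)\,\alpha(\bar u)=w(\bar u,u,v)\,\alpha(u).$$
The joint spectral radius $\varrho_M$ of these matrices is thus at most $1$. It equals $1$ if some infinite sequence $(u^k)$ has $w=1$ at every step. Otherwise, by compactness, the products of some fixed number of consecutive weights are uniformly smaller than $1$ in modulus, and $\varrho_M<1$.

Along such a sequence, from the second term on, $u_L=1/2$ and $s(u^k)$ is an orbit with label $(u_1,2^{-1/\varepsilon},\theta_s)$. Proposition 3 and (7) give $\tau\le-\ln u_1\le f_s(\varepsilon)$. Conversely, if $\tau\le f_s(\varepsilon)$, there is an orbit with label $(e^{-\tau},2^{-1/\varepsilon},\theta_s)$, and the corresponding calibrated points form such a sequence. Therefore
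$$\varrho_M=1\ \text{ if }\tau\le f_s(\varepsilon),\qquad \varrho_M<1\ \text{ otherwise.}\tag{8}$$

*Step 2: the instability threshold.* Consider the tuples $(n_0,\dots,n_3)\in\mathbb N^4$ with $n_0\ge4$ for which $\Omega$ contains the closed ball of centre $(n_1,n_2,n_3)/n_0$ and radius $3/n_0$. By compactness of the ball, they form a computably enumerable set. Every such set is a projection of the set of zeros in some $\mathbb N^{r+1}$ of an integer polynomial [16]. Let $D(n)$, $n=(n_0,\dots,n_r)$, be this polynomial, and put
$$G(n,u,v)=\Pi v\Big[1-D(n)^2-\big\|n_0(u_1,v,\theta_u)-(n_1,n_2,n_3)\big\|^2\Big]-\Pi u_L\,n_0^2\big(u_L-\tfrac12\big)^2 .$$
Its coefficients as a polynomial in $n$ are admissible.

Suppose $G>0$. Since $v\le u_L$, we obtain $D(n)=0$ and $|u_L-\frac12|<1/n_0$, and $(u_1,v,\theta_u)$ lies within $1/n_0$ of the centre. For $\varepsilon\le1$, the map $x\mapsto x^{1/\varepsilon}$ is $2$-Lipschitz on $[0,3/4]$. Hence $(u_1,2^{-1/\varepsilon},\theta_u)\in\Omega$, and (7) gives $\tau<f_u(\varepsilon)$.

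Conversely, let $\tau<f_u(\varepsilon)$ and let $u$ be calibrated. Take $n_0$ large and let $(n_1,n_2,n_3)$ be an integer point nearest to $n_0(u_1,v,\theta_u)$. This tuple extends to a zero of $D$, and the squared distance is at most $3/4$. So $G>0$.

Let $\zeta(n)$ be the vector of all monomials in $n$ of degree at most that of $G$. Define matrices $T_j$ and a row vector $\mathcal G(u,v)$ by
$$T_j\zeta(n)=\tfrac12\zeta(n+\mathbf e_j),\qquad \mathcal G\zeta(n)=G(n,u,v),$$
where $\mathbf e_0,\dots,\mathbf e_r$ are the unit vectors. With $|n|=\sum_jn_j$, choose $\delta'>0$ so that $\delta'2^{-|n|}|G|\le1$ for all $n$, whenever the other arguments and $\theta_u$ lie in $[0,1]$. Define linear maps with admissible entries by
$$N_j(c,Z)=g\cdot(c,\ T_jZ)\quad(0\le j\le r),\qquad N_*(c,Z)=(gc+\delta'\mathcal GZ)\,(1,\zeta(0)),$$
and let $\varrho_N$ be their joint spectral radius.

Products without $N_*$ are bounded, since the matrices $2T_j$ are unipotent and commute. Applying each $N_j$ exactly $n_j$ times, in any order, and then $N_*$, multiplies $(1,\zeta(0))$ by
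$$\Big(\prod g\Big)\big(g+\delta'2^{-|n|}G(n,u,v)\big).$$
The first factor collects the values of $g$ at the earlier steps. If $\tau\ge f_u(\varepsilon)$, then $G\le0$, these multipliers lie in $[-1,1]$, and all products are bounded. If $\tau<f_u(\varepsilon)$, a calibrated point gives a multiplier larger than $1$. At a calibrated point, $N_0$ also has the eigenvalue $1$. Therefore
$$\varrho_N>1\iff\tau<f_u(\varepsilon),\qquad \varrho_N\ge1\ \text{ if }\tau\le\tfrac12. \tag{9}$$

*Step 3: assembly.* Apply Lemma 4 to
$$W_j=\begin{pmatrix}0&I\otimes N_j\\ M\otimes I&0\end{pmatrix},\qquad j\in\{0,\dots,r,*\}.$$
A product of $2k$ such matrices is block diagonal. Each block is the Kronecker product of $k$ factors $M$ with $k$ factors $N_j$, whose arguments can be chosen independently. Thus $\varrho(\mathcal M(\varepsilon,\tau))^{2L}=\varrho_M\varrho_N$.

By (8), (9) and $f_u\le f_s\le1/2$, this number is below $1$ exactly when $\tau>f_s(\varepsilon)$, and above $1$ exactly when $\tau<f_u(\varepsilon)$. Proposition 1 identifies the diagram.

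The pair enters only through $\theta_s$ and $\theta_u$, which occur only in coefficients of fast monomials. Using the same list of monomials for all their values proves the remaining assertions, since $A_{21}=0$. ∎

### Proof of Theorem 6

Let $\Omega\subset\mathbb R^2$ be effectively open, and take $d,Q$ from Proposition 3. We construct systems $\mathcal S_\theta$, $\theta\in[0,1]$, whose entries are rational polynomials in $\theta$. They will satisfy the theorem with
$$U=\{\varepsilon\in(0,1]:(\varepsilon^2,\theta)\in\Omega\}.$$
Proposition 2 then gives every $U$.

*Step 1: an affine system with a cost.* Let $r=(r_1,r_2,s,s',y_1,\dots,y_4)\in\mathbb R^N$, where $s,s'\in\mathbb R^d$. Let $w\in\mathbb R^N$ and $\zeta\in\mathbb R^2$. The modes are the points $u\in\{-\Lambda,\Lambda\}^N$, for an integer $\Lambda\ge4$ fixed below. Consider
$$\dot r=w-r,\qquad \dot w=u-w,\qquad \varepsilon\dot\zeta=(u_1,u_2)-\zeta. \tag{10}$$
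The cube $\mathcal C=[-\Lambda,\Lambda]^{2N+2}$ is forward invariant.

For $\delta'\in(0,1]$, define the cost $P=(\|\zeta\|^2-4)^2+\delta'P_s$, where
$$P_s=(\dot r_1+r_2)^2+(\dot r_2-r_1)^2+(s_1+1-r_1^2-r_2^2)^2+(s_2-\theta)^2+\sum_{l=1}^4F_l\,(\ell_l^5+y_l^2)^2 .$$
Dotted variables stand for components of $w-r$, and the pairs $(F_l,\ell_l)$ are
$$(\|\dot s\|^2,\ r_1),\quad(\|\dot s'\|^2,\ -r_1),\quad(Q(s,s'),\ r_2-\tfrac12),\quad(Q(s',s),\ -r_2-\tfrac12).$$
Thus $P$ is a nonnegative polynomial, and $P=0$ forces $F_l=0$ wherever $\ell_l>0$.

*Claim A. If $\varepsilon\in U$, there are $T,c_0>0$ such that $\int_0^TP\,dt\ge c_0$ along every trajectory in $\mathcal C$.*

Otherwise, the Arzelà–Ascoli theorem and weak compactness of the inputs give a trajectory in $\mathcal C$ on all of $\mathbb R$, with measurable input in $[-\Lambda,\Lambda]^N$, on which $P=0$. In complex notation, $r_1+ir_2=ae^{it}$. Since $u=\ddot r+2\dot r+r$, we get $u_1+iu_2=2iae^{it}$.

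Boundedness on $\mathbb R$ forces $\zeta=2iae^{it}/(1+i\varepsilon)$. Then $\|\zeta\|=2$ gives $|a|^2=1+\varepsilon^2$, so $(s_1,s_2)=(\varepsilon^2,\theta)$. After a time shift, $a\ge1$. The vector $s$ is constant while $\cos t>0$, and $s'$ is constant while $\cos t<0$. The conditions $F_3=0$ and $F_4=0$ show that
$$s(\tfrac\pi2),\quad s'(\tfrac\pi2)=s'(\tfrac{3\pi}2),\quad s(\tfrac{3\pi}2)=s(\tfrac{5\pi}2),\ \dots$$
is an orbit with label $(\varepsilon^2,\theta)\in\Omega$. This contradicts Proposition 3.

*Claim B. If $\varepsilon\notin U$, some switched trajectory in $\mathcal C$ has $\int_0^\infty P\,dt<\infty$.*

Take an orbit with label $(\varepsilon^2,\theta)$. Define $r_1,r_2,\zeta$ as above with $a=\sqrt{1+\varepsilon^2}$, and start at $t=\pi/2$. Let $s$ and $s'$ visit the even and odd terms of the orbit, respectively. They move along segments with a fixed smooth profile: $s$ within time $0.3$ of the odd multiples of $\pi$, and $s'$ within time $0.3$ of the even ones. At those times $|r_2|<1/2$. Put $y_l=\max(0,-\ell_l)^{5/2}$.

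Then $P=0$, and $r$ is of class $C^2$. The components of $r,\dot r,\ddot r$ are bounded by an absolute constant, and we fix $\Lambda$ at least four times that constant. This yields a solution of (10) in $\mathcal C$ with continuous input $\bar u\in[-\Lambda,\Lambda]^N$. Shift its initial time to $0$.

Pulse-width modulation on sufficiently short successive intervals gives a signal $u$ with values in $\{-\Lambda,\Lambda\}^N$, locally finitely many switches, and $\|\int_0^t(u-\bar u)\|\le e^{-t}$. Integration by parts in (10) shows that the two trajectories from the same initial state approach each other exponentially. Since $P$ is Lipschitz on $\mathcal C$, the claim follows.

*Step 2: the linear system.* Let $\xi_s$ list the nonconstant monomials in $(r,w)$ of degree at most $\deg P_s$. Let $\xi_f$ list those in $\zeta$ of degree at most $4$. Then
$$\dot\xi_s=B_u\xi_s+b_u,\qquad \varepsilon\dot\xi_f=B_u'\xi_f+b_u' .$$
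Order the monomials by weighted degree, with weight $2$ for $r$ and weight $1$ for $w$ and $\zeta$. All $B_u,B_u'$ are then triangular, with diagonal entries at most $-1$. After a rational diagonal rescaling, $B_u+B_u^\top\le-I$ and $B'_u+B_u'^\top\le-I$.

With $\xi=(\xi_s,\xi_f)$, write $\dot\xi=\mathcal B_u\xi+\beta_u$ and $P=p_0+p^\top\xi$. We have $\mathcal B_u+\mathcal B_u^\top\le-I$ for all $\varepsilon\le1$. Let the integer $\Gamma\ge1$ bound $\|\xi\|$, $\|p\|$ and $P$ on $\mathcal C$, for all $\theta,\delta'\in[0,1]$. Put $\delta=1/(10\Gamma^2)$. The system $\mathcal S_\theta$ is
$$\dot c=-\delta(p_0c+p^\top Z),\qquad \dot Z=\mathcal B_uZ+\beta_uc,\qquad Z=(Z_s,Z_f).$$
It has the form (1), with slow variables $(c,Z_s)$ and fast variables $Z_f$.

Take any solution, and any trajectory of (10) in $\mathcal C$ with the same signal. The error $\Delta=Z-c\xi$ satisfies
$$\dot c=-\delta Pc-\delta p^\top\Delta,\qquad \dot\Delta=\mathcal B_u\Delta-\dot c\,\xi .$$
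Hence $\frac{d}{dt}\|\Delta\|\le-\frac12\|\Delta\|+\delta\Gamma(P|c|+\Gamma\|\Delta\|)$ almost everywhere. For $V_\pm=|c|\pm\|\Delta\|/(2\Gamma)$, this gives
$$\dot V_+\le-\frac\delta2P|c|-\frac{\|\Delta\|}{10\Gamma}\le-\frac\delta2PV_+,\qquad \dot V_-\ge-\frac{3\delta}2P|c|+\frac{\|\Delta\|}{10\Gamma}\ge-\frac{3\delta}2PV_- .$$
The first inequality gives boundedness and, with Claim A, item 2. The second, with Claim B and the initial condition $c=1$, $\Delta=0$, gives a solution that does not tend to zero.

*Step 3: the subsystems.* In a constant mode, $(\|\zeta\|^2-4)^2$ tends to $q_0=(2\Lambda^2-4)^2>0$. So $V_+\to0$, and each mode is Hurwitz for all $\varepsilon\in(0,1]$. The matrices $A_{22}^u=B'_u$ share the Lyapunov function $\|Z_f\|^2$.

The reduced order model is obtained by setting $Z_f=c\,\xi_f(u_1,u_2)$. For $\delta'=0$ it reads $\dot c=-\delta q_0c$, $\dot Z_s=B_uZ_s+b_uc$. This has the common strict Lyapunov function $c^2+\alpha\|Z_s\|^2$ for small $\alpha>0$. The same function works for a small rational $\delta'>0$, uniformly in $\theta$. This proves item 1 and Assumption 1. ∎

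### Proof of Corollary 7

Let $(W_e)_{e\ge1}$ be a standard enumeration of the computably enumerable sets. The set of indices $e$ for which $W_e$ is cofinite is $\Sigma_3^0$-complete [17]. The sets
$$U_e=(0,2)\setminus\{1/n:n\ge1,\ n\notin W_e\}$$
are effectively open, uniformly in $e$. Apply the preceding construction to $\Omega=\bigcup_eU_e\times(\frac34 2^{-e},\frac54 2^{-e})$. The rational system $\mathcal S_{2^{-e}}$ is computable from $e$. It is exponentially stable for all small $\varepsilon$ if and only if $W_e$ is cofinite. This proves hardness.

A switched linear system is exponentially stable if and only if it has a common strict homogeneous polynomial Lyapunov function [18]. Such a function persists for nearby $\varepsilon$. By compactness, stability on $[1/k,1/m]$ is equivalent to the existence of a degree bound valid throughout that interval. For a given bound, this is decidable by real quantifier elimination. The property therefore has the form "$\exists m\ \forall k\ \exists$ a bound", and is $\Sigma_3^0$.

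Each oracle question asks whether there are rational constants $C$ and $c$, with $c>0$ or $c=0$ respectively, such that $\|\Phi(t)\|\le Ce^{-ct}$ for all finite signals with rational durations. This is $\Sigma_2^0$. No $\Sigma_3^0$-complete set is decidable with a $\Sigma_2^0$ oracle [17]. ∎

### Proof of Theorem 9

Assume $\beta\le1$ and put $F=1+\sup|\phi|$. Choose $\delta>0$ so that $|\ln(\varepsilon/\varepsilon')|\le4\delta$ implies $|\phi(\varepsilon)-\phi(\varepsilon')|\le\beta/3$. Take $\gamma=2\mu$ with $\gamma(1-e^{-\delta})^2\ge8F$. Then $\psi=(\phi+\mu)/\gamma$ takes values in $[3/8,5/8]$. We work with $\varepsilon\le1/(\mu+\gamma)$, where $|\ln(\varepsilon/\varepsilon')|\le2|\ln(\eta/\eta')|$.

Choose $b$ large, and then a finite set $\mathcal H\subset(0,1/4]$ fine enough, so that every $\eta\le1/4$ admits $h\in\mathcal H$ and $k\in\mathbb N$ for which $s=hb^{-k}/\eta$ satisfies
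$$|\ln s|\le\delta,\qquad 2s-\Big(1+\frac2{b-1}\Big)^2s^2\ge1-\frac{\beta}{3\gamma}. \tag{11}$$
Let $\mathcal A\subset[1/4,3/4]$ be a finite set meeting every subinterval of length $\beta/(3\gamma)$. Let $(a_j,h_j)$ range over $\mathcal A\times\mathcal H$. Set $\omega^j_k=1$ if
$$a_j(2s_{j,k}-s_{j,k}^2)\le\psi(\varepsilon)\quad\text{for all }\varepsilon\le1/(\mu+\gamma), \tag{12}$$
and $\omega^j_k=2$ otherwise. In the first case $\theta_{j,k}\ge1$, so the corresponding term of the supremum in (4) is at most $\psi$. In the second case $\theta_{j,k}\ge2$, so that term is at most $1/4\le\psi$. Hence $\lambda(\varepsilon,0)\le\phi(\varepsilon)$.

Now fix $\varepsilon_0$ with $\eta_0\le1/4$. Choose $j,k$ so that (11) holds at $\eta_0$ and
$$\beta/3\le\gamma(\psi(\varepsilon_0)-a_j)\le2\beta/3 .$$
We check (12). If $|\ln(\eta/\eta_0)|\le2\delta$, then $\psi(\varepsilon)\ge a_j$, which suffices. Otherwise $|\ln s_{j,k}|\ge\delta$, and
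$$a_j(s_{j,k}-1)^2\ge\tfrac14(1-e^{-\delta})^2\ge2F/\gamma\ge a_j-\psi(\varepsilon),$$
which again gives (12). Thus $\omega^j_k=1$ and $\theta_{j,k}\le1+2/(b-1)$. By (4) and (11),
$$\lambda(\varepsilon_0,0)\ge-\mu+\gamma a_j-\beta/3\ge\phi(\varepsilon_0)-\beta .$$

The reduced flow is $\dot x=-\mu x$. The reduced jump matrices are $I$ and $(1-a_j\theta_{j,0}^2h_j^2)I+2a_jh_jE$. The latter are upper triangular with diagonal entries in $(0,1)$, so they contract a common diagonal quadratic norm. ∎

### Proof of Theorem 10

In (2)–(3), take $b=6$, $\gamma=1$, $\mu=3$, and one reset with $a=1$ and $h=1/4$. Set $\omega_k=0$ if $5^i\le k<2\cdot5^i$ for some $i\in\mathbb N$, and $\omega_k=1$ otherwise. There are four jump matrices, hence six modes. Put
$$d_k=6^{-k}/4,\qquad r_k=\sum_{l\ge k}\omega_ld_l,\qquad p_k=2\eta d_k-r_k^2 .$$
By Lemma 8, the impulsive system has exponent $-3+\sup_kp_k/\eta^2$. Below, $n=5^i$ tends to infinity.

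*Stable values.* Choose $\varepsilon$ so that $\eta=d_{5n}$. For $k<2n$ we have $r_k\ge d_{2n}$, so $p_k<0$. For $2n\le k<5n$ we have $r_k\ge d_k$, so $p_k\le\eta^2$. For $k\ge5n$ we have $p_k\le2\eta^2$. The impulsive exponent is therefore at most $-1$.

Define $\|X\|_*=\sup e^{t}\|\Psi X\|$, the supremum being over all finite products $\Psi$ of jumps and flows, with $t$ the total flow time. By Lemma 8 and continuity, this is a finite norm. Jumps do not increase it, and the flow (2) contracts it at rate $1$. Put
$$\alpha=\|X\|_*,\qquad \beta=\|Y\|_*,\qquad V=\max\big\{\alpha,\ \beta,\ \tfrac12(1+\tfrac\varepsilon6)(\alpha+\beta)\big\}.$$
In the first mode of (6), $\varepsilon\dot\alpha\le\beta-\alpha$ and $\dot\beta=-\beta$, in the sense of right derivatives. We examine each term when it attains the maximum:

- If $V=\beta$, this term decays at rate $1$.
- If $V=\alpha$, then $\alpha-\beta\ge\frac\varepsilon6(\alpha+\beta)$, so $\dot\alpha\le-\alpha/6$.
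- If $V$ is the third term, then $|\alpha-\beta|\le\frac\varepsilon6(\alpha+\beta)$, so $\dot\alpha+\dot\beta\le(\frac16-\frac5{12})(\alpha+\beta)$.

Hence $\dot V\le-V/6$. The second mode of (6) is symmetric, and the remaining mode gives $\dot V\le-V$. Therefore $\lambda(\varepsilon,0)\le-1/6$.

*Unstable values.* Choose $\varepsilon$ so that $\eta=d_{2n}$. Then $\eta\sim\sqrt\varepsilon$ and $n=O(\ln(1/\varepsilon))$. Since $d_n=\sqrt\eta/2$ and $r_n\le\frac65\eta$, we have $p_n\ge\eta^{3/2}-2\eta^2$. Let $\Psi$ consist of the reset, the digit jumps $\omega_0,\dots,\omega_{n-1}$, and the flow for a time $\varepsilon$. By (5), $\varrho(\Psi)\ge1+\frac12\varepsilon^{3/4}$ for large $n$.

Put $T=\varepsilon^{7/8}$ and $q=e^{-2T}/(1-\varepsilon)^2$. Running the two modes of (6) in succession, each for a time $T$, gives the map
$$(X,Y)\mapsto q\big((1-\varepsilon)\mathbf J^jY,\ \mathbf J^jY\big),$$
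up to a matrix of norm $O(e^{-T/\varepsilon})$. Simulate the $n+1$ jumps of $\Psi$ in this way, and then let both copies follow (2) for a time $\varepsilon$.

The resulting matrix has norm $\varepsilon^{-O(1)}$. It differs by $\varepsilon^{-O(1)}e^{-\varepsilon^{-1/8}}$ from a block triangular matrix with diagonal blocks $0$ and $q^{n+1}\Psi$. For matrices of size $20$, Elsner's bound [19] gives
$$|\varrho(A)-\varrho(B)|\le(\|A\|+\|B\|)^{19/20}\|A-B\|^{1/20}.$$
The error in the spectral radius is thus smaller than any power of $\varepsilon$. Since $q^{n+1}\ge1-2(n+1)T=1-o(\varepsilon^{3/4})$, the spectral radius is at least $1+\frac13\varepsilon^{3/4}$ for large $n$.

The whole cycle lasts $O(\varepsilon^{7/8}\ln(1/\varepsilon))$. Repeating it periodically gives $\lambda(\varepsilon,0)\ge c\,\varepsilon^{-1/8}/\ln(1/\varepsilon)$ for some $c>0$, and this tends to $+\infty$. ∎
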